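# Lossy Distance-Shell Tomography on Trees: Recovery of Topology, Population and Reliability from Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor at the root of a finite tree counts targets by hop distance while relays fail independently and are bypassed. Rudolph conjectured that, at a common survival probability $0<p<1$, the law of this histogram determines the occupied core of the tree together with its integer counts. We prove the conjecture, and show that the survival probabilities need be neither equal nor known. If each lies strictly between 0 and 1, the law determines the core, its counts and its survival probabilities. The only ambiguity is a permutation of the probabilities along an unbranched stretch of equal counts.

Exact joint moments of order $O(\beta\log(2\beta))$ already suffice, where $\beta$ bounds the entries of the histogram. For a core with $r$ leaves and counts at most $h$, one can take $\beta=hr$, whatever the depth. With unknown individual probabilities, order $\beta$ is necessary, so the bound is optimal up to its logarithm. For spiders with at most $r$ legs and a known common probability, order $4r-2$ suffices with no bound on counts or leg lengths.

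## 1 Introduction

A distance-shell report lists the number of targets at each distance from a sensor. On a tree it says nothing about how the vertices of one level are attached to those of the next. Rudolph [1] introduced a lossy version, in which failed relays are silent and their descendants move one hop closer. He proved that the mean and covariance of the resulting random report resolve the two sides of a path.

For general trees, he conjectured that the full law determines the *occupied core*, the union of the routes from the sensor to the targets [1, Conjecture 6.2]. The conjecture was proved there for paths and checked by computer on trees with at most eight relays. We prove it for all trees, in a form that also recovers the reliability of each relay and uses a number of moment orders independent of the depth.

**Why unknown individual probabilities?** Failures are what make the report informative, but a sensor that does not know its network is unlikely to know their rates. An unusual report distribution might reflect a different topology, a different population, or one unreliable relay. The theorem says that these explanations can be told apart. Its one exception is forced: adjacent relays with equal counts and no branching between them can exchange probabilities without any effect on the report.

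**Results.** Throughout, trees are finite and relays survive independently, with probabilities in $(0,1)$. The *load* $\beta$ is the largest value that a report entry can take.

(i) *The occupied-core conjecture* (Corollary 6.2). At a common survival probability, two integer populations have the same report law if and only if their occupied cores are isomorphic as rooted labelled trees.

(ii) *Recovery from moments* (Theorem 6.1). For integer counts and arbitrary unknown survival probabilities, the joint moments through order $C\beta\log_2(2\beta)$ determine the core, its counts and its probabilities, up to the exchanges just described. The constant $C$ is absolute. Nothing is assumed about the size or load of competing trees.

(iii) *Necessary order* (Proposition 6.3). With unknown individual probabilities, moments through order $\beta-1$ need not even determine the number of relays. With a known common probability, order $\Omega(\sqrt\beta)$ is still necessary.

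(iv) *Spiders with unrestricted counts* (Theorem 7.2). At a known common probability, moments through order $4r-2$ determine a population among spiders with at most $r$ legs. This answers the existence question in [1, Problem 9.4].

**The separation mechanism.** The generating polynomial of the report is a product over the branches at the sensor. These factors can be reducible, and one can divide another, so unique factorization does not identify them. However, after division by a leading coefficient, each factor is a sum of two terms. One omits the first-hop variable and the other omits the last-hop variable. A root of smallest argument detects this normalized factor. Differentiating in the same two variables then recovers the leading coefficient. Both steps tolerate truncation of the Taylor series, at a cost of $O(\beta)$ orders, and an induction that halves the load accounts for the logarithm.

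**Scope and prior work.** The model and the recursion (1) come from [1], as do the uses of the deepest coordinate and of cumulant additivity in Section 7. Beyond paths, that paper recovers a common unknown probability and the multiset of positive counts, and gives a logarithmic lower bound on the moment order for spiders. Our results concern exact laws and moments. We give no efficient estimator, and the proofs have not been machine-checked.

**Polynomials that distinguish trees.** Miller and Reif [2], Liu [3] and Burghart [4] encode rooted trees by recursively defined polynomials, and recover the branches by irreducibility and unique factorization. Lin [5] recently used this method in reconstructing a tree from the lengths spanned by randomly sampled leaves. We keep the induction over branches but need a substitute for irreducibility. Common factors of polynomials with separated variables are a classical subject [6]; here positivity of the coefficients permits a direct argument.

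**Deletion traces and network tomography.** Bypass is the tree-edit-distance deletion of Davies, Rácz and Rashtchian [7], whose observer sees the entire surviving tree. Hartung, Holden and Peres [8] treat varying deletion probabilities on strings. Multicast tomography infers a logical tree from losses recorded at identified receivers [9]. The report considered here retains neither adjacency nor identity.

## 2 Lossy reports on trees

**Definition 2.1** (Network and report). A *network* is a finite rooted tree in which each non-root vertex $v$, called a *relay*, has a *count* $x(v)\in\{0,1,2,\dots\}$ and a *rate* $p_v\in(0,1)$. Put $q_v=1-p_v$. In a round, the relays survive independently with these rates. A surviving relay is heard at hop $k$ if its path from the root contains exactly $k$ surviving relays, including itself. The report entry $R(k)$ is the total count heard at hop $k$.

Relays outside the occupied core do not affect the report. We discard them and remove the root. What remains will be called a *forest*; it may be empty, and all its leaves have positive counts. Its components are its *branches*. For a branch $u$, let $F_u$ be the forest below its top relay. The *height* of a forest is the largest number of relays on a downward path.

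The *load* $\beta(F)$ is the largest total count of a set of pairwise incomparable relays. Relays heard at the same hop are incomparable, so every $R(k)$ is at most $\beta(F)$. The entry $R(1)$ attains both $0$ and $\beta(F)$. Load is additive over branches, and $\beta(F_u)\le\beta(u)$. A forest with $r$ leaves and counts at most $h$ has load at most $hr$.

**Definition 2.2** (Equivalence). A *run* is a maximal sequence of relays with equal counts, each after the first being the only child of its predecessor. Two forests are *equivalent* if, after permuting the rates within runs, there is an isomorphism between them that preserves counts and rates.

### 2.1 Report polynomials

Write $G_F=\mathbb E\prod_k z_k^{R(k)}$, and write $H_u$ for this polynomial when the forest is a single branch $u$. Let $S$ be the substitution $z_k\mapsto z_{k+1}$. Independence of the branches and conditioning on a top relay give, as in [1, Proposition 6.3],

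$$G_F=\prod_{u\text{ a branch of }F}H_u,\qquad H_u=q\,G_{F_u}+p\,z_1^{x}\,SG_{F_u},\tag{1}$$

where $x$ and $p$ are the count and rate of the top relay of $u$. Let $X$ be the operator $f\mapsto z_1^xSf$. If the first $s$ relays of $u$ belong to its top run, and $F$ is the forest below them, then

$$H_u=\Lambda(X)G_F,\qquad \Lambda(\eta)=\prod_{i=1}^s(q_i+p_i\eta)=\sum_{j=0}^s\lambda_j\eta^j.\tag{2}$$

The order of the rates does not matter in (2). Hence equivalent forests have the same report law.

If $F$ has height $d\ge1$, then $G_F$ involves exactly $z_1,\dots,z_d$, and has degree at most $\beta(F)$ in each. Let $w(F)\ge1$ and $L_F$ be its degree and leading coefficient as a polynomial in $z_d$. Put $\widehat G_F=G_F/L_F$, and define $w(u)$, $L_u$ and $\widehat H_u$ likewise for a branch. A branch of $F$ is *deep* if it has height $d$, and *shallow* otherwise.

**Lemma 2.3** (Leading coefficients).

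(a) *If $u$ has height $D\ge2$, then $L_u=pz_1^xSL_{F_u}$ and*

$$\widehat H_u=P_u+Q_u,\qquad P_u=S\widehat G_{F_u},\qquad Q_u=\frac{q\,z_1^{-x}G_{F_u}}{p\,SL_{F_u}}.$$

*The term $P_u$ is free of $z_1$ and monic of degree $w(u)$ in $z_D$. The term $Q_u$ is free of $z_D$ and is a Laurent polynomial in $z_1$. When $z_2,\dots,z_{D-1}$ are set to 1, both have nonnegative coefficients, and $Q_u$ has at least two terms.*

(b) *If $F$ has height at least 2, then*

$$\widehat G_F=\prod_{c\text{ deep}}\widehat H_c,\qquad L_F=aB,\qquad a=z_1^e\prod_{c\text{ shallow}}H_c.$$

*Here $e$ is the sum of the top counts of the deep branches, and $B$ is a polynomial with nonnegative coefficients that is free of $z_1$.*

(c) *If $F$ is a union of paths of equal length, then $L_F$ is a monomial.*

*Proof.* In the formula for $H_u$ in (1), only the second summand involves $z_D$. The first-hop count of the nonempty forest $F_u$ takes at least two values. These facts give (a). Multiplying over branches gives (b). Part (c) follows by induction, since $L_F$ is constant at height 1. ∎

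### 2.2 Moments as orders of vanishing

Let $\mathbf 1=(1,1,\dots)$. For a function $f$ of finitely many variables, analytic at $\mathbf 1$, let $\operatorname{ord}f$ be the least total degree in its Taylor series in $\xi_k=z_k-1$. Put $\operatorname{ord}0=\infty$. Two reports have the same joint moments through order $J$ exactly when $\operatorname{ord}(G_F-G_{F'})>J$.

Order is additive on products, is preserved by $S$, and drops by at most one under $\partial_k=\partial/\partial z_k$. A function of order zero is a *unit*. Every nonzero polynomial with nonnegative coefficients is a unit.

**Lemma 2.4** (Elementary estimates).

(a) *If $f=\sum_{i\le m}f_iz_k^i$ with each $f_i$ free of $z_k$, then $\operatorname{ord}f_i\ge\operatorname{ord}f-m$.*

(b) *Let $f$ be a polynomial of degree at most $m$ in each variable, divided by a unit. If $f$ remains nonzero when all but two variables are set to 1, then $\operatorname{ord}f\le2m$.*

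(c) *For a nonconstant polynomial $E$, the polynomials $E,SE,S^2E,\dots$ are linearly independent.*

*Proof.* For (a), the coefficient of $\xi_k^j$ has order at least $\operatorname{ord}f-j$, and each $f_i$ is a linear combination of these coefficients with $j\le m$. For (b), setting variables to 1 cannot lower the order, and the restricted numerator has total degree at most $2m$. For (c), each shift involves a variable absent from all earlier shifts. ∎

## 3 What three moments retain

An unbranched stretch can be arbitrarily long, so a bound independent of depth must cross it at no cost. Third moments identify a run exactly, after which it can be removed without changing the order of vanishing.

**Lemma 3.1** (Removing the top run). *Suppose that branches $u,u'$ have the same moments through order three. Then their top runs have the same count and the same multiset of rates. If $F,F'$ are the forests below these runs, then*

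$$\operatorname{ord}(H_u-H_{u'})=\operatorname{ord}(G_F-G_{F'}).$$

*Proof.* The height $D$ is the largest $k$ with $\mathbb ER(k)>0$. When $R(D)>0$, the top relay survives, so its count is $x=\mathbb E[R(1)R(D)]/\mathbb ER(D)$.

Let $N$ be the number of survivors in the top run. Its generating polynomial is $\Lambda$. The report consists of $N$ copies of $x$, followed by an independent report $R_F$ of $F$. For $m\ge0$, put

$$\Theta_m(\eta)=\sum_{k\ge1}\eta^{k-1}\,\mathbb E\big[(R(k)-x)^2R(k+m)\big].$$

Positions $k\le N$ contribute nothing. Hence $\Theta_m=\Lambda\,\Theta_m^F$, where $\Theta^F_m$ is the same expression for $R_F$.

Suppose $F$ has height $d\ge1$. Then $\Theta_m^F=0$ for $m\ge d$, and $\Theta_{d-1}^F$ is the constant $\mathbb E[(R_F(1)-x)^2R_F(d)]$. This constant is positive. If $F$ is a single branch, its top count differs from $x$, because the run is maximal. If $F$ has several branches, keep one deepest path alive; then $R_F(1)$ can still be varied using another branch. Thus $\Lambda=\Theta_m/\Theta_m(1)$ for the largest $m$ with $\Theta_m\neq0$.

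If $F$ is empty, every $\Theta_m$ vanishes. In that case $x>0$, and $\mathbb ER(k)=x\,\mathbb P\{N\ge k\}$ determines $\Lambda$. In both cases the roots of $\Lambda$ give the rates.

Finally, $H_u-H_{u'}=\Lambda(X)(G_F-G_{F'})$. If $G_F\ne G_{F'}$, let $E$ be the lowest homogeneous Taylor part of their difference. It is nonconstant, since both polynomials equal 1 at $\mathbf 1$. The lowest part of $H_u-H_{u'}$ is then $\Lambda(S)E$, which is nonzero by Lemma 2.4(c). ∎

## 4 Matching branches

A shared factor does not imply a shared branch, as the following example shows.

**Example 4.1.** Let all rates be $1/2$. An empty relay with $m$ leaves of count 1 below it has polynomial proportional to $(1+z_1)^m+(1+z_2)^m$. The polynomial for $m=1$ divides the one for $m=3$.

We therefore choose a deepest branch of largest degree and follow a particular root. A real polynomial of lower positive degree cannot be real there.

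**Proposition 4.2** (Matching). *Let $F,F'$ have loads at most $\beta$, and let $D\ge2$ be the larger of their heights. Among the branches of height $D$ in either forest, choose $u$ with $w(u)$ maximal, and suppose it lies in $F$. There is a set $V$ of branches of $F'$, each with the same height, top count and load as $u$, such that*

$$\operatorname{ord}(G_F-G_{F'})\le2\beta+\sum_{v\in V}\operatorname{ord}(\widehat H_v-\widehat H_u).\tag{3}$$

*Proof.* Put $w=w(u)$. Call $z_2,\dots,z_{D-1}$ the *middle* variables, and let a bar denote setting them to 1.

*The root.* By Lemma 2.3(a), $\bar Q_u(\tau)\to+\infty$ either as $\tau\to0^+$ or as $\tau\to+\infty$. Fix such a limit. Since $\bar P_u$ is monic, rescaling $\zeta$ by $\bar Q_u(\tau)^{1/w}$ shows that

$$\bar P_u(\zeta)+\bar Q_u(\tau)=0$$

has a simple root $\zeta(\tau)$ with $|\zeta(\tau)|\to\infty$ and $\arg\zeta(\tau)\to\pi/w$.

Let $f$ be a real polynomial of degree less than $w$, and let $g$ be a real Laurent polynomial. Suppose $f(z_D)+g(z_1)$ is not identically zero. Then

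$$f(\zeta(\tau))+g(\tau)\ne0\quad\text{for all }\tau\text{ close enough to the limit.}\tag{4}$$

Indeed, if $f$ has degree $k$ with $1\le k<w$, the argument of $f(\zeta(\tau))$ tends to $k\pi/w$ modulo $\pi$, so this value is not real. If $f$ is constant, then $f+g$ has only finitely many zeros.

We use (4) for finitely many pairs $(f,g)$ and fix a $\tau$ that works for all of them. The implicit function theorem gives an analytic function $Z$ of the middle variables, equal to $\zeta(\tau)$ at $\mathbf 1$, such that $H_u$ vanishes when $z_1=\tau$ and $z_D=Z$. Denote this substitution by $f\mapsto f^*$.

*The product.* Apply Lemma 2.4(a) in $z_1$ and in $z_D$. Since $G_F^*=0$, we obtain

$$\operatorname{ord}(G_F-G_{F'})-2\beta\le\operatorname{ord}(G_F-G_{F'})^*=\sum_{v\text{ a branch of }F'}\operatorname{ord}H_v^*.$$

*The factors.* If $v$ has height less than $D$, then $H_v^*$ is a unit by positivity. If $v$ has height $D$, then $L_v^*$ is a unit, so we may replace $H_v$ by $\widehat H_v$. When $w(v)<w$, statement (4) applied to $\bar P_v+\bar Q_v$ shows that $\widehat H_v^*$ is a unit.

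When $w(v)=w$, we have $\widehat H_v^*=(\widehat H_v-\widehat H_u)^*$. Expand

$$\widehat H_v-\widehat H_u=(P_v-P_u)+(Q_v-Q_u)$$

as a Taylor series in the middle variables. Every coefficient has the form $f(z_D)+g(z_1)$ with $\deg f<w$, because the monic terms cancel. Let $\nu_v$ be the least degree at which a coefficient is nonzero, with $\nu_v=\infty$ if there is none. Applying (4) to a coefficient of that degree gives

$$\operatorname{ord}\widehat H_v^*=\nu_v\le\operatorname{ord}(\widehat H_v-\widehat H_u).$$

Let $V$ consist of the branches with $\nu_v>0$. This proves (3).

For $v\in V$, the functions $\widehat H_v$ and $\widehat H_u$ agree when the middle variables equal 1. The extreme exponents of $z_1$ in $\widehat H_u$ are then $-x$ and $\beta(u)-x$, where $x$ is its top count. Hence $v$ has the same top count and load. ∎

## 5 Recovering the leading coefficient

Proposition 4.2 compares normalized polynomials. The normalization divides out the contribution of every side branch hanging from a deepest route, and this information has to be restored. We show that the ratio of the two leading coefficients is nearly proportional to a shift of itself, and is therefore nearly constant.

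**Proposition 5.1** (Normalization costs linear order). *There is an absolute constant $C_0$ with the following property. If branches $u,u'$ have the same height $D\ge2$, the same top count, and loads at most $b$, then*

$$\operatorname{ord}(H_u-H_{u'})\ge\operatorname{ord}(\widehat H_u-\widehat H_{u'})-C_0b.$$

*Proof.* Write $H,H'$ for the two polynomials and $x$ for the top count. Fix an integer $K\le\operatorname{ord}(\widehat H-\widehat H')$, and write $f\approx g$ if $\operatorname{ord}(f-g)\ge K-O(b)$, with an absolute implied constant.

This relation survives differentiation and multiplication by analytic functions. By Lemma 2.4, we may also extract coefficients in a variable of degree $O(b)$, and cancel a factor of order $O(b)$. The proof performs a bounded number of successive operations of these kinds, so one constant $C_0$ exceeds all the implied constants. We may assume $K>C_0b$. In particular, no unit is $\approx0$.

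It suffices to prove that $H'\approx cH$ for a constant $c$, since evaluation at $\mathbf 1$ then gives $c=1$.

**Step 1: two relations.** Let $s\ge1$ be the length of the shorter of the two top runs. By (2),

$$H=\Lambda(X)G,\qquad H'=\Lambda'(X)G',$$

where $\Lambda,\Lambda'$ have degree $s$. Here $G,G'$ belong to forests $F,F'$ of height $d=D-s$. These are not both single branches with top count $x$.

If $d\le1$, the leading coefficients of $H$ and $H'$ are constant multiples of one monomial, and we are done. Assume $d\ge2$, and put

$$y=z_d,\qquad L=L_F,\qquad L'=L_{F'},\qquad\alpha=L'/L.$$

The leading coefficient of $H$ is $\lambda_s(z_1\cdots z_s)^xS^sL$, so the hypothesis becomes

$$H'\approx(\lambda'_s/\lambda_s)\,(S^s\alpha)\,H.\tag{5}$$

The function $S^s\alpha$ is free of $z_1$ and $z_D$. In $\Lambda(X)G$, only the term $\lambda_sX^sG$ involves $z_D$. Applying $\partial_D$ to (5) and undoing the shift gives

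$$\partial_yG'\approx\alpha\,\partial_yG.\tag{6}$$

The operator $\delta=z_1\partial_1-x$ annihilates $X^jG$ for $j\ge1$. Applying it to (5) gives

$$\delta G'\approx\mu\,\delta G,\qquad\mu=\kappa S^s\alpha,\qquad\kappa=\frac{\lambda_s'\lambda_0}{\lambda_s\lambda_0'}>0.\tag{7}$$

Our aim is to prove $\alpha\approx\mu$. Both the relations and the aim are symmetric in $F$ and $F'$.

**Step 2: eliminating $y$ from $\mu$.** Put $M=S^sL$ and $M'=\kappa S^sL'$, so that $\mu=M'/M$. Write $G=\sum_jg_jz_1^j$ and $G'=\sum_jg'_jz_1^j$. By (7),

$$Mg_j'\approx M'g_j\qquad(j\ne x).\tag{8}$$

Let a bar denote setting all variables except $z_1,y$ to 1. We claim that $\bar M$ and the $\bar g_j$ with $j\ne x$ have no common complex root.

Suppose $y_0$ is such a root. Then $\bar G(z_1,y_0)$ is a multiple of $z_1^x$. Consider its factors $\bar H_c(z_1,y_0)$. For a shallow branch $c$, the factor has at least two terms. For a deep branch, it equals

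$$q_c\,\bar G_{F_c}(z_1)+\theta_c\,z_1^{x(c)}\tag{9}$$

for some number $\theta_c$, where $q_c$ and $x(c)$ refer to the top relay of $c$. The polynomial $\bar G_{F_c}$ has at least two terms. No factor is zero, so every factor must be a monomial.

It follows that there are no shallow branches and that each $\bar G_{F_c}$ has exactly two terms. A forest with two leaves, of counts $x_1$ and $x_2$, has first-hop values $0$, $x_1$ and $x_1+x_2$. Hence each $F_c$ is a path. Lemma 2.3(c) now shows that $M$ is a monomial, so $y_0=0$. But then $\theta_c\ge0$, and (9) has at least two terms. This contradiction proves the claim.

Let $\mathcal B$ be the ring of real Taylor series in the finitely many relevant variables other than $z_1,y$, modulo terms of degree at least $K-O(b)$. After extracting coefficients in $y$, the relations (8) are equalities in $\mathcal B[y]$. The maximal ideal of $\mathcal B$ is nilpotent, so the claim gives elements $c,c_j\in\mathcal B[y]$ with

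$$cM+\sum_{j\ne x}c_jg_j=1.$$

Multiplying by $M'$ and using (8) shows that $M$ divides $M'$ in $\mathcal B[y]$. By symmetry, $M'$ divides $M$. Their leading coefficients in $y$ are units by positivity, so the quotient has degree zero in $y$. Consequently

$$\mu\approx\mu_0,$$

where $\mu_0$ is the ratio of those leading coefficients. It is free of $z_1$ and $y$, and positive at $\mathbf 1$.

**Step 3: comparing the relations.** Put $\Gamma=L'-\mu_0L=(\alpha-\mu_0)L$. This is a polynomial in $z_1$ that is free of $y$. Replace $\mu$ by $\mu_0$ in (7), differentiate in $y$, and use (6). The result is

$$\delta\big(\Gamma\,\partial_y\widehat G_F\big)\approx0.$$

Since $\widehat G_F$ is monic in $y$, the top coefficient gives the first relation below, and the product rule gives the second:

$$\delta\Gamma\approx0,\qquad\Gamma\,\partial_1\partial_y\widehat G_F\approx0.\tag{10}$$

We prove $\Gamma\approx0$ in three cases, which cover all possibilities. Write $L=aB$ and $L'=a'B'$ as in Lemma 2.3(b), with exponents $e$ and $e'$.

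*Case A: one forest, say $F$, has at least two deep branches.* We have $\widehat G_F=\prod_c(P_c+Q_c)$. When the variables other than $z_1,y$ equal 1, the derivative $\partial_y\widehat G_F$ is a sum of products with nonnegative coefficients. One of these products contains a factor $Q_c$, so the sum depends on $z_1$. By Lemma 2.4(b), $\partial_1\partial_y\widehat G_F$ has order $O(b)$. Cancel it in (10).

*Case B: both forests are single branches.* Their top counts $e,e'$ are not both $x$, and

$$\delta\Gamma=(e'-x)z_1^{e'}B'-(e-x)\mu_0z_1^eB.$$

If $e\ne e'$, one of the two coefficients in $z_1$ is a unit, contrary to (10). Thus $e=e'\ne x$, and $(e-x)\Gamma=\delta\Gamma\approx0$.

*Case C: there is a shallow branch.* Let $t$ be the greatest height of a shallow branch in either forest, and suppose it is attained in $F$. The polynomials $a=\sum a_jz_1^j$ and $a'=\sum a_j'z_1^j$ involve only $z_1,\dots,z_t$. Put $\mu_1=\mu_0B/B'$. The first relation in (10) gives

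$$a_j'\approx\mu_1a_j\qquad(j\ne x).$$

Since $a$ has at least two terms in $z_1$, some $a_i$ with $i\ne x$ is a unit. Define

$$\rho=a_i'/a_i,\qquad\gamma=a_x'/\rho-a_x,\qquad A=z_1^{-x}a.$$

Here $\rho\approx\mu_1$ is a unit, and $\gamma$ depends only on $z_2,\dots,z_t$. We obtain $a'\approx\rho\,(a+\gamma z_1^x)$, and hence

$$1+\frac\gamma A\approx\frac{a'}{\mu_1a}=\frac\alpha{\mu_0}\approx\frac{\alpha}{\kappa S^s\alpha}.\tag{11}$$

It remains to prove $\gamma\approx0$. With $\Phi=\log(1+\gamma/A)$ and $\psi=\log\alpha$, relation (11) says

$$\Phi\approx\psi-S^s\psi-\log\kappa.$$

Take a nonconstant monomial in the $\xi_k$ and sum the Taylor coefficients of the right side over all its translates. The sum is zero. On the left, only $\xi_1,\dots,\xi_t$ occur. A monomial containing both $\xi_1$ and $\xi_t$ has no other translate in this range. Its coefficient in $\Phi$ therefore vanishes whenever its degree is below $K-O(b)$. Thus

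$$\partial_1\Phi\approx0\quad\text{if }t=1,\qquad\partial_t\partial_1\Phi\approx0\quad\text{if }t\ge2.$$

Now

$$\partial_1\Phi=-\gamma W,\qquad W=\frac{\partial_1A}{A(A+\gamma)}.$$

The function $W$ is a quotient of polynomials of degree $O(b)$ in each variable, with a unit as denominator. If $t=1$, it is nonzero and can be cancelled by Lemma 2.4(b).

If $t\ge2$, use subscripts for derivatives. Since $\gamma$ is free of $z_1$,

$$\gamma_tW+\gamma W_t\approx0,\qquad\gamma_tW_1+\gamma W_{1t}\approx0.$$

Eliminating $\gamma_t$ gives

$$\gamma\,(WW_{1t}-W_1W_t)\approx0.\tag{12}$$

Set all variables except $z_1,z_t$ to 1. By Lemma 2.4(b), it suffices to show that the second factor in (12) remains nonzero. If it vanished, $W$ would be a function of $z_1$ times a function of $z_t$. All its poles would then lie on lines parallel to the coordinate axes.

Let $c$ be a shallow branch of $F$ with height $t$. The restricted $H_c$ has a positive constant term and is a constant multiple of $z_1^{x(c)}(P_c(z_t)+Q_c(z_1))$. Both summands are nonconstant, so $H_c$ vanishes identically on no line parallel to an axis. It therefore has an irreducible factor involving both variables. Along the corresponding curve, $\partial_1A/A$ has a pole. The function $A+\gamma$ has no pole there, since $A$ is a Laurent polynomial and $\gamma$ is free of $z_1$. Hence $W$ has a pole along this curve, a contradiction. We conclude that $\gamma\approx0$, and (11) gives $\Gamma\approx0$.

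**Step 4: shift invariance.** In every case, $\alpha\approx\mu_0\approx\kappa S^s\alpha$. If $\alpha$ is not constant, let $E$ be its lowest nonconstant homogeneous Taylor part. Lemma 2.4(c) gives $E\ne\kappa S^sE$, so $E$ has degree at least $K-O(b)$. Thus $\alpha\approx\alpha(\mathbf 1)$, and (5) gives $H'\approx cH$. ∎

## 6 Recovery on every tree

### 6.1 The moment theorem

The two propositions reduce a comparison of forests to a comparison of branches. If the matched branch carries more than half of the load, we cancel it approximately and compare what remains. Each reduction therefore halves the load.

**Theorem 6.1** (Moments determine the network). *There is an absolute constant $C$ with the following property. Let two networks be given as in Definition 2.1, and suppose the first has load at most $\beta$, where $\beta\ge1$. If their reports have the same joint moments through order $C\beta\log_2(2\beta)$, then their occupied cores are equivalent. Conversely, equivalent cores have the same report law.*

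*Proof.* The converse follows from (2). Put $C=\max\{3,C_0+2\}$ and $\phi(\beta)=C\beta\log_2(2\beta)$. For inequivalent forests $F,F'$ with $\beta(F)\le\beta$, we prove

$$K:=\operatorname{ord}(G_F-G_{F'})\le\phi(\beta)$$

by induction on their total number of relays.

*Preliminary reductions.* If the loads differ, let $m$ be the smaller one. Then $\mathbb E\binom{R(1)}{m+1}$ is zero for one forest and positive for the other, so $K\le\beta+1\le\phi(\beta)$. We may therefore assume that both loads equal $\beta$.

If the forests contain a pair of equivalent branches, remove the pair. This divides the difference by a unit, and induction applies. If both forests are single branches, then either $K\le3$, or Lemma 3.1 replaces them by smaller inequivalent forests with the same $K$. We may thus assume that no branch of $F$ is equivalent to a branch of $F'$, and that one forest has at least two branches.

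*Height one.* Here $G_F-G_{F'}$ is a polynomial in $z_1$ of degree at most $\beta$, so it suffices to show that it is nonzero. Choose a relay of largest count $x$ in either forest. Its factor $q+pz_1^x$ has a root of argument $\pi/x$. A factor $q'+p'z_1^{x'}$ with $x'\le x$ vanishes there only if $x'=x$ and $p'=p$. The other forest has no such factor.

*Greater height.* Take $u$ and $V$ from Proposition 4.2, exchanging the forests if necessary. Put $b=\beta(u)$. Every branch in $V$ has load $b$, so $|V|\,b\le\beta$. Proposition 5.1 gives

$$K\le(C_0+2)\beta+\sum_{v\in V}\operatorname{ord}(H_u-H_v).\tag{13}$$

If $V$ is empty, we are done. If $b\le\beta/2$, apply induction to each pair $u,v$ to obtain

$$K\le C\beta+\frac\beta b\,\phi(b)\le C\beta+C\beta\log_2\beta=\phi(\beta).$$

If $b>\beta/2$, then $V=\{v\}$. Let $G_1,G_1'$ be the polynomials of the forests that remain after removing $u$ and $v$. Both have load $\beta-b<\beta/2$. At least one is nonempty, so both are, and they are inequivalent. By (13) and the identity

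$$H_u(G_1-G_1')=(G_F-G_{F'})-(H_u-H_v)G_1',$$

we have $\operatorname{ord}(G_1-G_1')\ge K-C\beta$. Induction gives $K\le C\beta+\phi(\beta-b)\le\phi(\beta)$. ∎

**Corollary 6.2** (The occupied-core conjecture). *Fix $0<p<1$ and give every relay rate $p$. Two populations on finite rooted trees have the same report law if and only if their occupied cores are isomorphic as rooted integer-labelled trees. If one core has $r\ge1$ leaves and counts at most $h$, equality of the joint moments through order $Chr\log_2(2hr)$ suffices.*

*Proof.* Permuting equal rates changes nothing, and the load is at most $hr$. ∎

For a nonempty population on two legs of length $n$, with counts at most $h$ and an unknown common rate, the sufficient order noted in [1, Problem 9.5] is $2nh$. Theorem 6.1 replaces it by $O(h\log(2h))$, independently of $n$.

### 6.2 How many moments are necessary?

**Proposition 6.3** (Lower bounds). *The following examples exist with every count equal to 1.*

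(a) *For each $\beta\ge2$, there are stars with $\beta$ and $\beta-1$ relays, with suitable individual rates, whose moments agree through order $\beta-1$.*

(b) *For each $j\ge1$, there are non-isomorphic forests of load at most $4^j$ whose moments agree through order $2^j-1$ at every common rate $p\in(0,1)$.*

*Proof.* For (a), $\mathbb E\binom{R(1)}k$ is the $k$th elementary symmetric function of the rates. Choose distinct $p_1,\dots,p_{\beta-1}\in(0,1)$. Adding a small constant of suitable sign to $\eta\prod_i(\eta-p_i)$ produces a polynomial with $\beta$ roots in $(0,1)$. Their elementary symmetric functions of degrees below $\beta$ are unchanged. Use these roots as the rates of the larger star.

For (b), write $[F]$ for the branch formed by placing a relay of count 1 above $F$, and let juxtaposition denote disjoint union. Start with a single relay $F_0$ and the empty forest $F_0'$, and put

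$$F_{j+1}=[F_jF_j]\,[F_j'F_j'],\qquad F_{j+1}'=[F_jF_j']\,[F_jF_j'].$$

The loads are at most $4^j$. Expanding (1) gives

$$G_{j+1}-G_{j+1}'=pq\,z_1\,(G_j\,SG_j'-G_j'\,SG_j)^2.$$

If $E$ is the lowest Taylor part of $G_j-G_j'$, the expression in parentheses has lowest part $E-SE\ne0$. The order is 1 at $j=0$ and doubles at each step, so it is exactly $2^j$. ∎

The least order that determines every network of load at most $\beta$, with unknown individual rates, therefore lies between $\beta$ and $C\beta\log_2(2\beta)$.

## 7 Spiders with unrestricted counts

A *spider* is a forest whose branches, called *legs*, are paths. At a known common rate $p\in(0,1)$, the bound on the counts can be dropped for spiders. The triangular argument of [1, Section 5] extends to higher cumulants, but some of its pivots can vanish. We first show that enough of them are nonzero.

On one leg, let $I_i$ indicate that the first $i$ relays survive.

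**Lemma 7.1** (Nonzero pivots). *Let $l\ge0$ and $1\le i_1,\dots,i_l<D$. For $m\ge1$, let $c_m$ be the joint cumulant of $I_{i_1},\dots,I_{i_l}$ and $m$ copies of $I_D$. For every $n\ge1$, at least $n$ of the numbers $c_m$ with $m\le\max\{1,2n+l-2\}$ are nonzero.*

*Proof.* First let $l\ge1$. Tilt the probability measure by $e^{tI_D}$, and let $\sigma(t)$ be the tilted probability of $I_D=1$. Then $\sigma'=\sigma(1-\sigma)$ and $\sigma(0)=p^D$. Every tilted moment of the $I_{i_j}$ is affine in $\sigma$. Their joint cumulant is therefore a polynomial $P(\sigma)$, whose coefficient of $\sigma^l$ is

$$(-1)^{l-1}(l-1)!\prod_j\mathbb P\{I_{i_j}=0\mid I_D=0\}\ne0.$$

Differentiation in $t$ gives $c_m=P_m(p^D)$, where $P_m=(\sigma(1-\sigma)\partial_\sigma)^mP$.

For $m\ge1$, the polynomial $P_m$ has degree $l+m$ and vanishes at 0 and 1. Its number $Z_m$ of zeros in $(0,1)$, with multiplicity, thus satisfies $Z_m-m\le l-2$. Let $e_m$ be the multiplicity at $p^D$. Rolle's theorem gives $Z_{m+1}\ge Z_m+1$. When $e_m=0$, it also gives $Z_{m+1}\ge Z_m+e_{m+1}$. When $e_m>0$, we have $e_{m+1}=e_m-1$.

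A maximal block of zeros of the sequence $(c_m)$ that starts at $m$ therefore has length $e_m$. The initial block, possibly empty, has length at most $Z_1$. Each later block raises $Z_m-m$ by at least its length minus one. Hence the initial block and the first $k$ later blocks have total length at most $l-1+k$. At most $n-1$ later blocks precede the $n$th nonzero term, so that term has index at most $2n+l-2$.

For $l=0$, we have $c_1=p^D\neq0$, and the same argument applies to $c_2,c_3,\dots$ with $P=\sigma$. ∎

**Theorem 7.2** (Linear order on spiders). *Fix a common rate $0<p<1$. Let two spiders each have at most $r$ legs, of any finite lengths, with nonnegative real counts. If their joint moments agree through order $4r-2$, their multisets of nonzero leg words agree up to trailing zeros.*

*Proof.* Pad the words with zeros. For a nonzero word $\omega$, let $\epsilon(\omega)$ be the difference of its multiplicities in the two spiders, and suppose $\epsilon\ne0$. Let $D$ be the last position at which some word in the support of $\epsilon$ is nonzero. Let $y_1,\dots,y_n$ be the distinct positive values of $\omega_D$ on that support. For a tuple $i\in\{1,\dots,D-1\}^l$, put

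$$T_a(i)=\sum_{\omega:\ \omega_D=y_a}\epsilon(\omega)\,\omega_{i_1}\cdots\omega_{i_l}.$$

Choose $l\ge0$ minimal such that some $T_a(i)$ is nonzero. The support contains at most $2r-n+1$ words with $\omega_D=y_1$, and a polynomial of degree at most $2r-n$ isolates one of them. Hence $l+n\le2r$. Among the tuples of length $l$ with some $T_a(i)\ne0$, choose $i$ maximal in the coordinatewise order.

Consider the joint cumulant of $R(i_1),\dots,R(i_l)$ and $m\ge1$ copies of $R(D)$. Cumulants add over independent legs. Expand the difference between the two spiders multilinearly in the counts. A relay can be heard only at a hop no greater than its depth, so only depth tuples that dominate $(i,D,\dots,D)$ occur.

Terms with a depth greater than $D$ vanish by the choice of $D$. Terms in which one of the first $l$ depths equals $D$ vanish by minimality of $l$. Every other term, except that of $(i,D,\dots,D)$ itself, vanishes by maximality of $i$. The difference is therefore

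$$c_m\sum_{a=1}^nT_a(i)\,y_a^m.$$

The exponential sum has at most $n-1$ real zeros in $m$, by Descartes' rule of signs [10, Part V]. Lemma 7.1 supplies an $m$ for which both factors are nonzero and

$$l+m\le\max\{l+1,\,2(n+l)-2\}\le4r-2.$$

The cumulants, and hence the moments, differ at or before this order. ∎

**Remark 7.3.** Let $j(r)$ be the least sufficient order for integer counts, as in [1, Problem 9.4]. On legs with one relay each, the $k$th cumulant is a multiple of the $k$th power sum of the counts. The Prouhet–Tarry–Escott problem has a solution of degree $k$ with at most $k(k+1)/2+1$ integers on each side [11]. Hence

$$\sqrt{2r}-O(1)\le j(r)\le4r-2.$$

An ideal solution, of degree $r-1$ with $r$ integers on each side, would give $j(r)\ge r$. For real counts, the perturbation in Proposition 6.3(a) supplies such solutions for every $r\ge2$, so linear order is necessary in Theorem 7.2 as stated.

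## 8 Open problems

**Problem 8.1** (The sharp order). Can the logarithm in Theorem 6.1 be removed? At a known common rate, where does the least sufficient order lie between $\Omega(\sqrt\beta)$ and $O(\beta\log(2\beta))$?

**Problem 8.2** (Unrestricted counts on trees). At a known common rate, is there a sufficient order for all trees that depends only on the number of leaves? Theorem 7.2 gives one for spiders. The general proof depends on the counts through the degree in $z_1$.

**Problem 8.3** (Stable recovery). Suppose there are at most $n$ relays and all rates are multiples of a known $1/m$. Report probabilities are then multiples of $m^{-n}$. The empirical law of $N$ rounds has expected squared $\ell^2$ error at most $1/N$, so $12m^{2n}$ rounds recover the law by rounding, with probability at least $2/3$. Theorem 6.1 then identifies the core up to equivalence. For bounded counts and a fixed common rate, do $\exp(o(n))$ rounds suffice on every tree?
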